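\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bv}{\overline{v}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\spr}[2]{\langle #1;#2\rangle}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Slide}{\mathrm{Slide}}
\title{Deterministic Global Extremum Seeking in Generic Fields Drifting with Bounded Distortion:\\ Any Speed Advantage Suffices in the Plane but Not in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A robot with one scalar sensor seeks the highest peak of an unknown field that has many peaks and is carried by an unknown motion of the medium. We assume that the distortion of the medium stays bounded, that the critical points are nondegenerate with distinct saddle values, and that a known level bounds a compact connected search region containing the robot. In the plane, we construct a deterministic controller that, for all small values of its one tuning parameter, reaches a small vicinity of a global maximizer and stays there. The robot need only be faster than the medium, whose acceleration may be unbounded. In dimension $n\ge3$, no speed ratio suffices for all such fields. A rigid rotation hides a peak of radius $\delta$ from any deterministic robot with local sensing unless the ratio is at least of order $\delta^{2-n}$.
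\end{abstract}

\section{Introduction}

In extremum seeking navigation, a robot measures an environmental field at its own location and must find and follow the point where the field is largest. Typical missions are locating the densest part of a spill carried by a current and escorting the strongest of several moving emitters. Such fields pose two difficulties at once: they have many local peaks, and they move.

These difficulties have mostly been treated separately. In steady fields, local peaks can be overcome by a large dither \cite{Tan}, by spatial averaging \cite{SK,Wil}, or by dense sampling \cite{Khong}. The first two approaches need structural conditions on the field. The third uses the fact that a place once inspected need not be inspected again. For dynamic fields, the standard convergence results exclude local extrema, for example through strong convexity \cite{YDK}. Matveev, Hoy, and Savkin \cite{MHS} treat a speed-limited robot in a general dynamic planar field. They keep the heading proportional to the difference between the reading and a linear ramp (see \cite{ScK} for a related law in the averaging regime), and prove convergence when the robot is faster than the isolines. They explicitly set the global problem aside and admit no critical points in the region that the robot crosses.

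When both difficulties are present, it is unclear whether the problem is solvable at all. A narrow peak can slip into an area already inspected, and it can evade any prescribed scanning path, however fast the robot is (Proposition~\ref{prop}). This paper settles the question for generic fields that are carried by a medium with bounded distortion and are searched above a known level (Assumptions~\ref{a1} and \ref{a2}).
\begin{itemize}
\item In the plane, any speed advantage over the medium suffices. A deterministic controller with one sufficiently small parameter finds a global maximizer in finite time and escorts it forever (Theorem~\ref{th1}). It needs no position data and no bound on the acceleration of the medium, and it tolerates small noise.
\item With exact readings, one untuned planar controller serves all such fields, apart from a set of search times of density zero (Theorem~\ref{th2}).
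\item In dimension three and higher, for every speed ratio and every finite number of robots there is a profile on which all deterministic controllers with local sensing fail (Theorem~\ref{th3}).
\end{itemize}
The reason for the dichotomy is that level sets move with the medium, so the reading gives the robot one coordinate that does not drift. In the plane, only a closed curve remains to be searched, and any speed advantage lets the robot run around it. In space, a surface remains, and a slow peak can hide on it.

Our basic motion is the law of \cite{MHS}. We show that with a slow ramp it makes steady progress along isolines relative to the medium, even when the readings do not determine the gradient direction. Tracking of one dynamic isoline under acceleration bounds is studied in \cite{MHOAS}. The use of level set topology for search is also known. Baronov and Baillieul \cite{BB} explore the critical structure of steady fields by following isolines and gradient lines, and Sarkar et al.\ \cite{Sar} route queries in a sensor network along a precomputed contour tree. Our robot must discover and traverse this tree while it moves, with no means of returning to a remembered position. The negative result uses a volume argument of the kind applied to off-line searchers in \cite{Brass}.

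Section~\ref{s2} describes the problem and the controller. Section~\ref{s3} explains the mechanism in a linear field. Section~\ref{s4} states the main results, Section~\ref{s5} gives examples, and Section~\ref{s6} contains the proofs.

\section{Problem Setup and the Control Algorithm}\label{s2}

The robot moves in $\br^n$ according to $\dot\rr=\vec v$, $\|\vec v\|\le\bv$. The particle of the medium with \emph{label} $\xi\in\br^n$ is located at $\Phi(t,\xi)$ at time $t\ge0$ and carries the field value $F(\xi)$. Thus the field $D$ is given by
\begin{equation}\label{field}
D[t,\Phi(t,\xi)]=F(\xi).
\end{equation}
Both the \emph{profile} $F$ and the \emph{drift} $\Phi$ are unknown. The robot reads $\hat d(t)=d(t)+\eta(t)$, where $d(t):=D[t,\rr(t)]$ and $\eta$ is a measurable noise. It is given a level $\gamma_-$, the \emph{floor}, below which it need not search.

For $n=2$ we define a controller $\mathcal C(\ve,\gamma_-)$ with a parameter $\ve\in(0,1)$. It uses $\vec v=\bv e(\theta)$, where $e(\theta):=(\cos\theta,\sin\theta)^\top$, and stores a sign $\sigma$, initially $+1$. The powers of $\ve$ only separate scales and are not optimized.

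\paragraph{Elementary actions.} Put $\mu:=\ve^{-15}$.
\begin{itemize}
\item $\Move(\nu,h)$, started at time $t_0$ with heading $\theta_0$, applies for $h$ time units the law of \cite{MHS}:
\begin{equation}\label{law}
\theta(t)=\theta_0+\sigma\mu\big[\hat d(t)-\hat d(t_0)-\nu(t-t_0)\big].
\end{equation}
\item A \emph{probe} turns the heading uniformly through $2\pi$ in time $\ve^{15}$. It returns $\hat\rho:=\ve^{-15}(\sup\hat d-\inf\hat d)$, taken over this time.
\item A \emph{reversal} instantly replaces $(\theta,\sigma)$ by $(\theta+\pi,-\sigma)$.
\end{itemize}

\paragraph{Sweeps and slides.} Let $s=\pm1$.
\begin{itemize}
\item $\Sweep(s)$ makes a probe. It stops with an \emph{alarm} if $\hat\rho<\ve^4$. It stops \emph{at the floor} if $s=-1$ and $\hat d\le\gamma_-$. Otherwise it executes $\Move(s\ve^9,\ve^5)$ and repeats.
\item $\Slide(h)$ executes $\Move(0,h)$ and a probe. If $\hat\rho<\ve^3$, it does both once more. It \emph{succeeds} if its last probe gives $\hat\rho\ge\ve^3$.
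\end{itemize}
At an alarm, the robot records its reading and executes $\Slide(\ve^2)$. If this succeeds, it declares that it is at a saddle. Two saddles are taken to be the same if their alarm readings differ by at most $\ve$.

\paragraph{Exits.} The robot leaves the place where $\Sweep(s)$ stopped in one of three ways. The last two are used only at saddles.
\begin{itemize}
\item \emph{Back}: $\Move(-s\ve^5,\ve^2)$, then $\Sweep(-s)$.
\item \emph{Cross}: $\Move(s\ve^{7/2},\ve^{7/2})$, then $\Sweep(s)$.
\item \emph{Swap}: $\Move(s\ve^{7/2},\ve^{7/2})$, a reversal, $\Slide(\ve)$, $\Move(-s\ve^{7/2},2\ve^{7/2})$, then $\Sweep(-s)$.
\end{itemize}

\paragraph{Tours.} To \emph{explore} the current saddle $p$, the robot puts $p$ on a list and makes six trials, leaving $p$ by
\begin{equation}\label{six}
\text{Cross, Swap, Swap, Cross, Swap, Swap.}
\end{equation}
If the sweep of a trial stops anywhere but at an unlisted saddle, the robot applies Back. If it stops at an unlisted saddle $q$, the robot explores $q$ and then \emph{goes home}: it makes the trials \eqref{six} from $q$, quits as soon as a sweep stops at $p$, and applies Back at all other stops. A \emph{tour} clears the list and explores the current saddle.

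\paragraph{The mission.}
\begin{enumerate}
\item Execute $\Sweep(+1)$, and let $a$ be its alarm reading. Instead of sliding, run straight for time $\ve^2$. Put $s:=1$ if now $\hat d\ge a$, and $s:=-1$ otherwise. Execute $\Move(s\ve^{7/2},\ve^{7/2})$.
\item Execute $\Sweep(s)$. If it does not stop at a saddle, apply Back. If this does not lead to a saddle either, go to step 4.
\item Make a tour, and let $a_{\max}$ be its largest alarm reading. Start a second tour and interrupt it at the first alarm with reading at least $a_{\max}-\ve$.
\item Execute $\Move(\ve^4,\infty)$.
\end{enumerate}
If an instruction cannot be completed, the robot goes to step 4. Under the assumptions below, this does not happen for small $\ve$.

\section{Sample Behavior in a Drifting Linear Field}\label{s3}

Let $D=\rho\spr{N}{\rr-q(t)}$, where $\rho>0$, $N=e(\varphi)$, and $\|\dot q\|\le v_0<\bv$.

If $\sqrt3\,\bv\le2v_0$, even exact readings cannot reveal the gradient direction. Indeed, take unit vectors $N_1,N_2,N_3$ at mutual angles $2\pi/3$ and any path of the robot. The numbers $\spr{N_i}{\vec v(t)}$ span an interval of length at most $\sqrt3\,\bv$. Let $f(t)$ be its midpoint. The drifts $\dot q_i=(\spr{N_i}{\vec v}-f)N_i$ have speed at most $v_0$, and all three fields give $\dot d=\rho f$.

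Nevertheless, the law \eqref{law} advances along the isolines. Take $\nu=0$, $\sigma=1$, $\eta=0$, and put $\psi:=\theta-\varphi$. Then
\[
\dot\psi=\mu\rho\big(\bv\cos\psi-\spr{N}{\dot q}\big).
\]
Hence $\sin\psi$ can cross zero only upwards. So $\psi$ stays within $2\pi$ of its initial value, and $d$ stays within $2\pi/\mu$ of its own. Let $J$ be the rotation through $\pi/2$. Direct differentiation gives
\begin{equation}\label{ident}
\frac{d}{dt}\Big[\spr{JN}{\rr-q}+\frac{\ln|\sin\psi|}{\mu\rho}\Big]=\frac{\bv-\spr{e(\theta)}{\dot q}}{\sin\psi}.
\end{equation}
The numerator is at least $\bv-v_0$. Thus, up to a small correction, the robot passes the particles of its isoline at a speed of at least $\bv-v_0$.

The direction of this motion is the sign of $\sin\psi$. The drift may hold the robot on the unstable branch $\sin\psi<0$ and then release it, so the direction may flip once at an unknown time. This is why a slide allows a second attempt and \eqref{six} repeats Swap.

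\section{Convergence to the Global Maximizer}\label{s4}

\subsection{Assumptions}

\begin{assumption}\label{a1}
The profile $F$ is smooth. The set $\Omega:=\{F\ge\gamma_-\}$ is nonempty, compact, and connected, and $\nabla F\neq0$ where $F=\gamma_-$. The critical points in $\Omega$ are nondegenerate, and different saddles in $\Omega$ have different values of $F$.
\end{assumption}

The conditions on the critical points hold generically. We write $m$ for the number of saddles in $\Omega$ and put $\gamma^0:=\max F$.

\begin{assumption}\label{a2}
Each $\Phi(t,\cdot)$ is an orientation preserving $C^1$ diffeomorphism of $\br^n$. Its Jacobian matrix $A$ is $L$-Lipschitz in $(t,\xi)$ and satisfies $\|A\|,\|A^{-1}\|\le L$. For all $\xi$ within distance $1$ of $\Omega$,
\[
\|\Phi(t,\xi)-\Phi(t',\xi)\|\le v_0|t-t'|.
\]
\end{assumption}

The distortion bound $L$ is arbitrary, and the particle velocities need only be measurable in time. This class of fields neither contains nor is contained in that of \cite{MHS}, where the height of the peak may vary.

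\subsection{Main results}

\begin{theorem}\label{th1}
Let $n=2$, let Assumptions~\ref{a1} and \ref{a2} hold, and let $\bv>v_0$. There is $\ve_0>0$, depending only on $F,\gamma_-,L,v_0,\bv$, with the following property. If $\ve<\ve_0$, $d(0)\ge\gamma_-$, and $|\eta|\le\ve^{20}$, then $\mathcal C(\ve,\gamma_-)$ keeps $d(t)\ge\gamma_--\ve$ at all times, and there is a global maximizer $\xi^0$ of $F$ such that
\[
\|\rr(t)-\Phi(t,\xi^0)\|\le\ve^3\qquad\text{for all}\quad t\ge50(m+1)(\gamma^0-\gamma_-)\ve^{-9}.
\]
\end{theorem}

The speed condition is sharp: if $\bv\le v_0$, a uniform translation keeps the peak out of reach. The need to choose $\ve$ can be removed at the cost of occasional new searches.

\begin{theorem}\label{th2}
There is a deterministic planar controller, depending only on $\bv$ and $\gamma_-$, with the following property. Suppose that Assumptions~\ref{a1} and \ref{a2} hold, $\bv>v_0$, $d(0)>\gamma_-$, and $\eta=0$. Then there is a set of times $S$ such that $S\cap[0,t]$ has measure $O(t^{9/10})$, and for $t\notin S$ the distance from $\rr(t)$ to the set of global maximizers of $D(t,\cdot)$ is $O(t^{-3/10})$.
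\end{theorem}

For the negative result we allow much more information. A \emph{local controller} for $k$ robots with given initial positions assigns to each field $k$ paths of speed at most $\bv$. The only requirement is that two fields receive the same paths whenever they coincide in a space-time neighborhood of the paths assigned to one of them. This covers all deterministic laws that use memory, communication, exact positions, knowledge of $F$, and any derivatives of $D$ at the robots' locations. Let $e_1$ be the first coordinate vector.

\begin{theorem}\label{th3}
Let $n\ge3$, $k\ge1$, and $v_0,\delta>0$ satisfy
\begin{equation}\label{small}
k(1+\bv/v_0)\,\delta^{n-2}\le16^{-n}.
\end{equation}
There is a profile $F$ that satisfies Assumption~\ref{a1} with $\gamma_-=-4$, has $\max F\ge1$, and equals $-\|\xi\|^2$ for $\|\xi-e_1\|\ge\delta$, for which the following holds. For every local controller of $k$ robots, there is a smooth rigid rotation $\Phi(t,\xi)=Q(t)\xi$, satisfying Assumption~\ref{a2} with $L=\max\{1,v_0\}$, such that no robot ever comes closer than $\delta$ to $Q(t)e_1$. In particular, no robot ever meets a positive field value.
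\end{theorem}

\begin{remark}
The set $S$ in Theorem~\ref{th2} cannot be dropped. If a local controller converges to the peak of a steady unimodal field, its path misses some disc in $\Omega$. A higher peak placed inside that disc is never found.
\end{remark}

\section{Illustrative Examples}\label{s5}

\subsection{Maneuvering formations and sheared patches}
Suppose that several emitters move as a rigid planar formation and that their total signal $F$ satisfies Assumption~\ref{a1}, with $\Omega\subset\{\|\xi\|\le R\}$. Here $\Phi=q(t)+Q(t)\xi$, where $Q$ is a rotation. Theorems~\ref{th1} and \ref{th2} apply if
\[
\bv>\sup\|\dot q\|+(R+1)\sup\|\dot Q\|.
\]
For a translating formation, the robot need only be faster than the formation, however large the latter is and however narrow its strongest peak.

Similarly, $\Phi=q(t)+(\xi_1+a(t)\sin\xi_2,\ \xi_2)^\top$ with bounded $a$ describes a patch under oscillating shear. It suffices that $\bv>\sup\|\dot q\|+\sup|\dot a|$.

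\subsection{What cannot be done in the plane}
\begin{proposition}\label{prop}
Let $n=2$, $v_0>0$, and $\delta:=v_0/[256(\bv+v_0)]$.
\begin{enumerate}[\rm(i)]
\item For every path $\rr$ of speed at most $\bv$, there is a smooth $q$ with $\|q\|\le1/2$, $\|\dot q\|\le v_0$, and $\|q(t)-\rr(t)\|\ge\delta$ for all $t$.
\item Let $G$ be a steady field, and let $b$ have compact support in $\{\|\xi\|<\delta\}$. For every local controller of one robot, there is such a $q$ for which the robot never touches the bump in the field $G(\rr)+b(\rr-q(t))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Claim (i) is Lemma~\ref{l.hide} below with $\ell=2$, $k=1$, $u=v_0$. For (ii), apply (i) to the path generated in the field $G$.
\end{proof}

By (i), no prescribed scan can replace the feedback in Theorem~\ref{th1}. By (ii), the structure \eqref{field} cannot be replaced by a mere bound on the speed of the peaks. Nor can plateaus be admitted. Indeed, let $G$ be constant for $\|\rr\|\le3$. Then the field in (ii) has the form \eqref{field} with $\Phi=\xi+\zeta(\xi)q(t)$, where $\zeta$ is a smooth cutoff equal to $1$ for $\|\xi\|\le1$ and to $0$ for $\|\xi\|\ge3$, with $\|\nabla\zeta\|\le1$.

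\section{Proofs of Theorems \ref{th1}--\ref{th3}}\label{s6}

Until Subsection~\ref{s.neg}, $n=2$. The letters $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $F,\gamma_-,L,v_0,\bv$. The parameter $\ve$ is small in terms of the same data. Fix a compact neighborhood $\Omega'$ of $\Omega$ that lies within distance $1/2$ of $\Omega$ and contains no new critical points. We work while the robot's label is in $\Omega'$. The estimates will show that it stays within $C\ve^{14}$ of $\Omega$.

\subsection{Elementary actions}

Define the robot's label by $\rr(t)=\Phi(t,\xi(t))$, so that $d=F(\xi)$. Since $\Phi(t,\cdot)^{-1}$ is $L$-Lipschitz, $\xi(t)$ is $L(\bv+v_0)$-Lipschitz. Write
\[
\rr(t')-\rr(t)=\big[\Phi(t',\xi(t'))-\Phi(t,\xi(t'))\big]+\big[\Phi(t,\xi(t'))-\Phi(t,\xi(t))\big].
\]
Letting $t'\to t$ gives $\|\dot\rr-A\dot\xi\|\le v_0$ almost everywhere, where $A=A(t,\xi(t))$.

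During a move, let $\theta$ now denote the right-hand side of \eqref{law} with $d$ in place of $\hat d$. It differs from the actual heading by at most $2\ve^5$. With $\kappa:=(\bv-v_0)/4$, we therefore have
\begin{equation}\label{red}
A\dot\xi=V:=\bv e(\theta)-w,\qquad\|w\|\le\bv-3\kappa .
\end{equation}
The spatial gradient of $D$ at the robot is $g:=A^{-\top}\nabla F(\xi)$. Write $g=\rho N$ with $\rho=\|g\|$ and $N=e(\varphi)$. Then
\begin{equation}\label{basic}
\dot d=\spr gV,\qquad\|\dot g\|\le C,\qquad|\dot\rho|\le C,\qquad|\dot\varphi|\le C/\rho.
\end{equation}
By nondegeneracy, $\rho$ is comparable to the distance from $\xi$ to the set of critical points in $\Omega$.

\begin{lemma}\label{l.probe}
At every instant of a probe, $c\rho-C\ve^5\le\hat\rho\le C\rho+C\ve^5$.
\end{lemma}
\begin{proof}
Let $g_0$ be the value of $g$ at that instant. Throughout the probe, $\dot d=\spr{g_0}V+O(\ve^{15})$. The noise changes $\hat\rho$ by at most $2\ve^5$. This gives the upper bound. On a subinterval of length $c\ve^{15}$, the heading is so close to the direction of $g_0$ that $\spr{g_0}V\ge\kappa\|g_0\|$ by \eqref{red}. This gives the lower bound.
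\end{proof}

Call a move \emph{regular} on a time interval if $\rho\ge\max\{\ve^5,|\nu|/\kappa\}$ there. Put $\psi:=\sigma(\theta-\varphi)$. Define $\alpha\in(0,1)$ by $\bv\sqrt{1-\alpha^2}=\bv-\kappa/2$.

\begin{lemma}\label{l.level}
If a move is regular on $[t_1,t_2]$, then almost everywhere on this interval
\begin{equation}\label{barrier}
|\sin\psi|\le\alpha\ \Longrightarrow\ \frac d{dt}\sin\psi\ge c\ve^{-10}.
\end{equation}
Moreover,
\begin{equation}\label{level}
|d(t_2)-d(t_1)-\nu(t_2-t_1)|\le C\ve^{15}+C\ve^{10}(t_2-t_1).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{law}, \eqref{red}, and \eqref{basic},
\begin{equation}\label{phase}
\dot\psi=\mu(\dot d-\nu)-\sigma\dot\varphi=\mu\rho(\bv\cos\psi-\beta),\qquad\beta:=\spr wN+\frac\nu\rho+\frac{\sigma\dot\varphi}{\mu\rho}.
\end{equation}
The last term of $\beta$ is $O(\ve^5)$, so $|\beta|\le\bv-\kappa$. If $|\sin\psi|\le\alpha$, then $\bv|\cos\psi|\ge\bv-\kappa/2$, and hence $\dot\psi\cos\psi\ge c\mu\rho$. This proves \eqref{barrier}.

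Thus $\psi$ crosses no even multiple of $\pi$ downwards and no odd multiple upwards. It follows that $|\psi(t_2)-\psi(t_1)|\le2\pi$. Integrating the first equality in \eqref{phase} gives \eqref{level}.
\end{proof}

A \emph{regular run} is a succession of regular moves in which consecutive moves are separated by one probe or one reversal. Each move lasts at least $\ve^5$, except that the last may be unfinished. Let $t_\times$ be the first instant in a move of the run at which $\sin\psi\ge-\alpha/2$, and put $t_\times=\infty$ if there is none. The \emph{sense} of the motion is
\[
\omega(t):=\sigma(t)\operatorname{sgn}(t-t_\times).
\]
It changes at reversals and at the single instant $t_\times$, and nowhere else. Let $H:=J\nabla F/\|\nabla F\|$ be the unit tangent field of the isolines of $F$. The next lemma extends \eqref{ident} to curved and deforming fields.

\begin{lemma}\label{l.prog}
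Let $(t_1,t_2)$ be an interval of a regular run on which $\omega$ is constant and all moves have $|\nu|\le\ve^9$. Let $\chi$ be a smooth function near this part of the path $\xi(\cdot)$. Suppose that $\|\nabla\chi\|,\|\chi''\|\le C$ and $\spr{\nabla\chi}H\ge c$ along it. Then
\[
\omega\big[\chi(\xi(t_2))-\chi(\xi(t_1))\big]\ge c(t_2-t_1)-C\ve^{10}.
\]
\end{lemma}
\begin{proof}
A reversal replaces $\psi$ by $\pi-\psi$ modulo $2\pi$. A probe changes $\theta$ by $2\pi$ and $\varphi$ by $O(\ve^{10})$. Allowing for the noise, $\sin\psi$ therefore changes by $O(\ve^5)$ between consecutive moves. By \eqref{barrier}, $\sin\psi$ attains a value of at least $\alpha$ within time $C\ve^{10}$ after $t_\times$. Afterwards it can fall below $\alpha$ only between moves, and it regains $\alpha$ before the next move ends. Hence in all moves, outside one interval of length $C\ve^{10}$,
\begin{equation}\label{sign}
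\omega\sigma\sin\psi\ge\alpha/2 .
\end{equation}

Consider a part of a move where \eqref{sign} holds, and take $\psi\in(-\pi,\pi)$. Put $z:=A^{-\top}\nabla\chi$, so that $\frac d{dt}\chi(\xi)=\spr zV$. The subscripts $N$ and $T$ will denote components along $N$ and $JN$. The functions $z_N,z_T$ are bounded, and their derivatives are $O(1/\rho)$. Since $A^{-1}JA^{-\top}=J/\det A$,
\[
z_T=\frac{\|\nabla F\|}{\rho\det A}\spr{\nabla\chi}H\ge c.
\]
By \eqref{red},
\[
P:=\spr V{e(\theta)}=V_N\cos\psi+\sigma V_T\sin\psi\ge3\kappa.
\]
Eliminating $V_T$, we get
\[
\frac d{dt}\chi(\xi)=\frac{\sigma z_TP}{\sin\psi}+(z_N-\sigma z_T\cot\psi)V_N .
\]
By \eqref{phase}, $V_N=\dot d/\rho=\dot\psi/(\mu\rho)+O(\ve^4)$. Introduce the correction
\[
K:=\frac{z_N\psi-\sigma z_T\ln|\sin\psi|}{\mu\rho}=O(\ve^{10}).
\]
Since $1/(\mu\rho^2)\le\ve^5$, we have $\dot K=(z_N-\sigma z_T\cot\psi)\dot\psi/(\mu\rho)+O(\ve^5)$. Therefore
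\[
\omega\frac d{dt}\big[\chi(\xi)-K\big]=\frac{z_TP}{|\sin\psi|}+O(\ve^4)\ge c .
\]
Now integrate and sum over the moves, of which there are at most $2+\ve^{-5}(t_2-t_1)$. The end values of $K$, the probes, and the exceptional interval contribute $O(\ve^{10})$ each. The total error is at most $C\ve^{10}+C\ve^5(t_2-t_1)$, which proves the claim.
\end{proof}

\subsection{The contour tree}

We recall the standard structure of a planar Morse function \cite{Mil,Reeb}. A \emph{vertex} is a connected component of a level set in $\Omega$ that contains a critical point or lies in $\partial\Omega$. By Assumption~\ref{a1}, it is an extremum point, a figure eight through one saddle, or a boundary circle. The rest of $\Omega$ splits into finitely many \emph{rings}. Each ring is an open annulus filled with closed isolines, one for each level in an interval, and joins two vertices, its \emph{ends}.

The resulting graph is connected. It is a tree, because every closed isoline separates the plane. Its leaves are the extrema and the boundary circles. We regard a ring that ends on $\partial\Omega$ as prolonged slightly across it.

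Near a saddle $p$, the Morse lemma gives positively oriented coordinates $(x,y)$ in which
\begin{equation}\label{chart}
F=F(p)+xy,\qquad H=b\,\frac{(-x,y)}{|x|+|y|},\quad b=b(x,y)\asymp1.
\end{equation}
Each loop of the figure eight leaves $p$ along a half of the $y$-axis and returns along a half of the $x$-axis. Three rings end at $p$. One, the \emph{trunk}, contains two opposite quadrants near $p$. The other two, the \emph{legs}, lie on the other side of the level $F(p)$ and contain one quadrant each.

\begin{lemma}\label{l.pot}
For a small fixed $\Delta>0$, the diagonals $|x|=|y|$ cut the component of $\{|F-F(p)|<\Delta\}$ containing $p$ into two strips. On each strip there is a smooth function $\chi$, bounded together with its first two derivatives, such that $\spr{\nabla\chi}H\ge c$.
\end{lemma}
\begin{proof}
There is one strip along each loop. Put $\chi=|y|$ near its beginning, where $|y|>|x|$. Put $\chi=M-|x|$ near its end, where $|x|>|y|$. In both places $\spr{\nabla\chi}H\ge b/2$ by \eqref{chart}. For large $M$, these definitions can be joined, near the compact middle arc of the loop, by a smooth function whose derivative along the arc is positive. By continuity, the required bound holds on the whole strip if $\Delta$ is small.
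\end{proof}

\subsection{Sweeps and exits}

Call a sweep \emph{proper} if it continues a regular run and starts in a ring as follows: its initial level is at a distance between $\ve^7/2$ and $\ve$ from the level of one end, and it is directed away from that end. The other end is the \emph{far end}.

\begin{lemma}\label{l.sweep}
\begin{enumerate}[\rm(i)]
\item A sweep started in $\Omega$ has only regular moves and lasts at most $(1+C\ve)(\gamma^0-\gamma_-)\ve^{-9}$. It keeps $d\ge\gamma_--C\ve^{14}$, and it can raise an alarm only within $C\ve^4$ of a critical point.
\item A proper sweep stays in its ring $E$. If the far end is a boundary circle, the sweep stops at the floor. Otherwise it stops with an alarm, and the critical point $p$ of the far end satisfies
\begin{equation}\label{arr}
\|\xi-p\|\le C\ve^4,\qquad c\ve^8\le s[F(p)-d]\le C\ve^8.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
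(i) The claim about alarms follows from Lemma~\ref{l.probe}. By that lemma and \eqref{basic}, a probe without an alarm ensures
\begin{equation}\label{rho}
\rho\ge c\ve^4
\end{equation}
until the end of the next probe. So the move between them is regular. By \eqref{level}, each cycle of a probe and a move increases $sd$ by $(1+O(\ve))\ve^{14}$. Within the cycle, $sd$ deviates from linear growth by $O(\ve^{15})$. A cycle lasts $\ve^5+\ve^{15}$. Together with $d\le\gamma^0$ and the floor test, this proves (i).

(ii) By the same estimates, $d$ stays at least $\ve^7/3$ away from the level of the initial end. An alarm in $E$ can only be caused by a critical point in the closure of $E$ whose value is within $C\ve^8$ of $d$. So the initial end causes no alarm. This settles the case of a boundary circle.

Let the far end contain a critical point $p$. We claim that $|d-F(p)|$ never falls to $c_1\ve^8/2$, where $c_1$ is a small constant. Suppose that it does. Then the first such instant is preceded by a time interval $I$ on which
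\[
\xi\in E,\qquad|d-F(p)|\le c_1\ve^8 .
\]
By the rate found in (i), we may take $I$ of length at least $c_1/(4\ve)$.

If $p$ is an extremum, then $\rho\le C\sqrt{c_1}\,\ve^4$ on $I$. We fix $c_1$ so small that this bound contradicts \eqref{rho}. If $p$ is a saddle, the same bound on $\rho$ holds whenever the robot is on a diagonal during $I$. So the robot stays in one strip of Lemma~\ref{l.pot}. Apply Lemma~\ref{l.prog} to the parts of $I$ before and after $t_\times$. Since $\chi$ is bounded, $I$ has length at most $C$, a contradiction.

Thus the robot stays in $E$. Both ends of $E$ are above the floor when $s=-1$, so the sweep cannot stop at the floor. By (i), it stops with an alarm, which must be caused by $p$. This gives \eqref{arr}.
\end{proof}

\begin{lemma}\label{l.exit}
Suppose that a proper sweep in a ring $E$ has stopped. The actions that follow it, up to the next sweep, continue the regular run, and the next sweep is proper. Moreover:
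\begin{enumerate}[\rm(i)]
\item after an alarm at $p$, the robot declares a saddle if and only if $p$ is a saddle;
\item Back sends the robot along $E$ to its other end;
\item at a saddle $p$, Cross sends it along a ring on the other side of the level $F(p)$, and Swap sends it along a ring on the same side, in both cases a ring adjacent to $p$;
\item if $E$ is a leg and $t_\times$ does not fall between the two sweeps, Swap sends it along the other leg.
\end{enumerate}
\end{lemma}
\begin{proof}
At the floor, $\rho\ge c$. So the move of Back is regular and ends with $d-\gamma_-=(1+O(\ve))\ve^7$, as required.

Now let \eqref{arr} hold. The actions before the next sweep last $O(\ve)$. They therefore take place in a small neighborhood of $p$, where
\[
\rho\asymp\|\xi-p\|\ge c|d-F(p)|^{1/2}.
\]

\emph{Regularity.} Consider a move that starts with $|d-F(p)|\ge c\ve^8$ and either has $\nu=0$ or belongs to Back. As long as it is regular, \eqref{level} keeps $|d-F(p)|\ge c\ve^8-C\ve^{10}$. Hence $\rho$ remains at least of order $\ve^4$, which is more than regularity requires. By continuity, the whole move is regular, and $d-F(p)$ keeps its sign. Next, a move with $|\nu|=\ve^{7/2}$ that follows a successful slide starts with $\rho\ge c\ve^3$ and lasts at most $2\ve^{7/2}$. It is regular by \eqref{basic}.

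\emph{Slides.} If $p$ is an extremum, the slide keeps $|d-F(p)|\le C\ve^8$. Then $\rho\le C\ve^4$, and the slide fails.

Let $p$ be a saddle, and let $h\in\{\ve^2,\ve\}$. Consider $\Slide(h)$ started with
\begin{equation}\label{slide}
|d-F(p)|\ge c\ve^8,\qquad\|\xi-p\|\le C\ve h.
\end{equation}
The robot stays in one open quadrant. There $\chi:=|y|-|x|$ is smooth, and $\spr{\nabla\chi}H=b$ by \eqref{chart}. If $t_\times$ is not inside the first move, Lemma~\ref{l.prog} shows that this move ends with
\begin{equation}\label{far}
\omega(|y|-|x|)\ge ch.
\end{equation}
Then the first probe gives $\hat\rho\ge ch\ge\ve^3$. So if the first probe gives $\hat\rho<\ve^3$, the instant $t_\times$ has passed. Also $\|\xi-p\|\le C\ve^3\le C\ve h$ in that case, and the same argument applies to the second move. Thus the slide succeeds. Since \eqref{arr} implies \eqref{slide} with $h=\ve^2$, (i) follows.

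\emph{Exits.} By \eqref{level}, the first move of Cross or Swap ends with
\[
s[d-F(p)]=(1+O(\ve))\ve^7,\qquad\|\xi-p\|\le C\ve^2.
\]
So the slide within Swap satisfies \eqref{slide} with $h=\ve$ and succeeds. The last moves of Swap and of Back end with $s[d-F(p)]=-(1+O(\ve))\ve^7$. Hence the next sweep is proper, and (ii) and (iii) hold.

For (iv), suppose that $\omega=1$ at the alarm. The case $\omega=-1$ is obtained by exchanging $x$ and $y$. By \eqref{far}, the first slide ends with $|y|\ge c\ve^2$. The next move has length $O(\ve^{7/2})$ and changes the sign of $xy$, so it changes the sign of $x$ only. After the reversal, $\omega=-1$, and the second slide ends with $|x|\ge c\ve$. The last move therefore changes the sign of $y$ only. The robot is now in the quadrant opposite to the initial one, which belongs to the other leg.
\end{proof}

The definition of a proper sweep contains no unspecified constants. Thus Lemmas~\ref{l.sweep} and \ref{l.exit} can be applied in turn any number of times, within one regular run and with one instant $t_\times$.

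\begin{lemma}\label{l.tour}
A tour begun at a saddle reached by a proper sweep stops at every vertex and uses at most $24m$ sweeps.
\end{lemma}
\begin{proof}
An alarm reading is within $C\ve^8$ of the critical value. Since the saddle values are distinct, the robot identifies saddles correctly.

Suppose that the robot makes the trials \eqref{six} at a saddle and each time returns along the ring by which it left. By Lemma~\ref{l.exit}(iii), the first three trials use one side of the critical level and the last three use the other. One triple thus uses the trunk. In the other, Cross enters a leg. At most one of the two Swaps is affected by $t_\times$, so at least one changes the leg. Hence all three rings are used.

In particular, going home always succeeds, since every wrong trial is undone by Back. In a tree, the ring that leads home is the one along which the robot first came. Each saddle is explored at most once, so the recursion is finite. By induction on it, all trials return along their own rings, and every exploration ends at the saddle where it began.

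Consequently, every neighbor of a listed saddle is visited, and is listed if it is a saddle. The saddles form a subtree to which all leaves are attached, so all vertices are visited. Finally, at most $12$ trials start at each saddle, and each trial accounts for at most two sweeps.
\end{proof}

\subsection{Completion of the planar proofs}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{l.sweep}(i), the sweep of step 1 ends within $C\ve^4$ of a critical point $p$, and $|a-F(p)|\le C\ve^8$. During the straight run, the robot covers the distance $\bv\ve^2$, while the particle $p$ covers at most $v_0\ve^2$. So this run ends with
\[
\|\xi-p\|\asymp\ve^2,\qquad-C\ve^8\le s[d-F(p)]\le C\ve^4 .
\]
The next move is therefore regular and ends with $\ve^7/2\le s[d-F(p)]\le\ve$. We begin the regular run with this move. The sweep of step 2 is then proper, and so are all later sweeps.

If step 2 finds no saddle, both ends of a ring are leaves. The tree is then a single edge joining the boundary to the maximizer, and the robot has returned to the maximizer. Otherwise, Lemma~\ref{l.tour} gives $a_{\max}=\gamma^0+O(\ve^8)$. There are finitely many critical values. So an alarm reading is at least $a_{\max}-\ve$ exactly when the alarm occurs at a global maximizer, and the second tour is interrupted at one.

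In both cases, step 4 starts within $C\ve^4$ of a global maximizer $\xi^0$, after at most $48m+3$ sweeps. The actions between consecutive sweeps take time $O(\ve)$. Lemma~\ref{l.sweep}(i) now gives the stated time bound, and it gives the lower bound on $d$ up to the start of step 4.

Consider the annulus $\ve^7\le\gamma^0-F\le2\ve^7$ around $\xi^0$. In it $\rho\ge c\ve^{7/2}$, so the final move is regular during every stay there. Since $\nu=\ve^4$, \eqref{level} shows that $d$ drops by at most $C\ve^{15}$ during such a stay. The robot starts step 4 inside the inner boundary of the annulus and so never reaches the outer one. Thus $\|\xi-\xi^0\|\le C\ve^{7/2}$ forever, and $\|\rr-\Phi(t,\xi^0)\|\le L\|\xi-\xi^0\|\le\ve^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $\gamma_j:=\gamma_-+[d(0)-\gamma_-]/j$. At stage $j=1,2,\dots$, start $\mathcal C(2^{-j},\gamma_j)$ afresh and run it for $2^{10j}$ time units. End the stage early if $d$ reaches $\gamma_{j+1}$. Then every stage $j$ starts with $d\ge\gamma_j$.

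For large $j$, the level $\gamma_j$ lies below all critical values in $\Omega$ by a fixed margin. So $\{F\ge\gamma_j\}$ is a deformation retract of $\Omega$, and Assumption~\ref{a1} holds with the floor $\gamma_j$. The floor enters the constants above only through this margin and the set $\Omega'$, which we keep fixed. Hence one $\ve_0$ serves all large $j$, and Theorem~\ref{th1} applies to all late stages. They are not ended early, since $2^{-j}<\gamma_j-\gamma_{j+1}$ for large $j$.

Let $S$ consist of the finitely many early stages and the first $50(m+1)(\gamma^0-\gamma_-)2^{9j}$ time units of each late stage $j$. In the rest of stage $j$, the distance to a global maximizer is at most $2^{-3j}$. Both estimates follow, because $2^{10(j-1)}\le t\le2^{10j+1}$ throughout stage $j$ when $j$ is large.
\end{proof}

\subsection{Hiding a peak}\label{s.neg}

We write $|X|$ for volume. The Brunn--Minkowski inequality \cite{Gar} states that for nonempty compact $X,Y\subset\br^\ell$ and $0<\delta<1$,
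\[
|(1-\delta)X+\delta Y|^{1/\ell}\ge(1-\delta)|X|^{1/\ell}+\delta|Y|^{1/\ell}.
\]

\begin{lemma}\label{l.hide}
Let $\ell\ge2$, and let $z_1,\dots,z_k:[0,\infty)\to\br^\ell$ be paths of speed at most $\bv$. Suppose that $u,\delta>0$ and $k(1+\bv/u)\delta^{\ell-1}\le16^{-\ell}$. Then there is a smooth path $q$ with $\|q\|\le1/2$, $\|\dot q\|\le u$, and $\|q(t)-z_i(t)\|\ge\delta$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Let $B$ be the closed ball of radius $1/2$ centered at the origin, and put $h:=\delta/u$. Let $U_j$ be the open $3\delta$-neighborhood of $\bigcup_iz_i([jh,(j+1)h])$. It is covered by at most $k(1+\bv/u)$ balls of radius $4\delta$, so $|U_j|\le2^{-\ell}\delta|B|$. Define compact subsets of $B$ by
\[
X_0:=B\setminus U_0,\qquad X_{j+1}:=\big[(1-\delta)X_j+\delta B\big]\setminus U_{j+1}.
\]
We have $|X_0|\ge2^{-\ell}|B|$. If $|X_j|\ge2^{-\ell}|B|$, the Brunn--Minkowski inequality gives
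\[
|X_{j+1}|\ge2^{-\ell}\big[(1+\delta)^\ell-\delta\big]|B|\ge2^{-\ell}|B|.
\]
So all $X_j$ are nonempty. Every point of $X_{j+1}$ is within $\delta$ of a point of $X_j$. By compactness, there is an infinite sequence $q_j\in X_j$ with $\|q_{j+1}-q_j\|\le\delta$.

The piecewise linear path that passes through $q_j$ at time $jh$ has speed at most $u$. At each time $t$ it is at least $2\delta$ away from every $z_i(t)$. Averaging it over $[t,t+h]$ with a smooth probability kernel displaces it by at most $\delta$ and gives the required $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By \eqref{small}, $\delta<1/16$. Add to $-\|\xi\|^2$ a smooth nonnegative bump that equals $3$ at $e_1$ and has compact support in $\{\|\xi-e_1\|<\delta\}$. A small perturbation, also compactly supported in this ball, makes all critical points nondegenerate and their values distinct. This defines $F$, and $\Omega$ is the ball of radius $2$.

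Run the given controller in the steady field $-\|\rr\|^2$, and let $\rr_1,\dots,\rr_k$ be the resulting paths. Apply Lemma~\ref{l.hide} to their projections on the last $\ell=n-1$ coordinates, with $u=v_0/6$. Its hypothesis follows from \eqref{small}. The path
\[
p:=\big(\sqrt{1-\|q\|^2},\,q\big)
\]
lies on the unit sphere and satisfies $\|\dot p\|\le v_0/3$ and $\|p(t)-\rr_i(t)\|\ge\delta$.

Choose a rotation $Q(0)$ with $Q(0)e_1=p(0)$, and solve $\dot Q=(\dot pp^\top-p\dot p^\top)Q$. The matrix in brackets is skew-symmetric, has norm $\|\dot p\|$, and maps $p$ to $\dot p$. Hence $Q(t)$ is a rotation, $Q(t)e_1=p(t)$, and $\|\dot Q\|\le v_0/3$. Particles with $\|\xi\|\le3$ thus have speed at most $v_0$, and Assumption~\ref{a2} holds.

The field $F(Q(t)^\top\rr)$ coincides with $-\|\rr\|^2$ in a space-time neighborhood of the paths $\rr_i$. By locality, the controller generates the same paths in this field. They never come closer than $\delta$ to $Q(t)e_1$.
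\end{proof}

\begin{thebibliography}{99}
\bibitem{BB} D. Baronov and J. Baillieul. Decision making for rapid information acquisition in the reconnaissance of random fields. arXiv:1107.5348, 2011.
\bibitem{Brass} P. Brass, K. D. Kim, H.-S. Na, and C.-S. Shin. Escaping offline searchers and isoperimetric theorems. \emph{Computational Geometry}, 42, 2009.
\bibitem{Gar} R. J. Gardner. The Brunn--Minkowski inequality. \emph{Bulletin of the AMS}, 39, 2002.
\bibitem{Khong} S. Z. Khong, D. Ne\v si\'c, C. Manzie, and Y. Tan. Multidimensional global extremum seeking via the DIRECT optimisation algorithm. \emph{Automatica}, 49, 2013.
\bibitem{MHOAS} A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov, and A. V. Savkin. Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries. arXiv:1504.01977, 2015.
\bibitem{MHS} A. S. Matveev, M. C. Hoy, and A. V. Savkin. Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields. arXiv:1502.02224, 2015.
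\bibitem{Mil} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{Reeb} G. Reeb. Sur les points singuliers d'une forme de Pfaff compl\`etement int\'egrable ou d'une fonction num\'erique. \emph{C. R. Acad. Sci. Paris}, 222, 1946.
\bibitem{Sar} R. Sarkar, X. Zhu, J. Gao, L. J. Guibas, and J. S. B. Mitchell. Iso-contour queries and gradient descent with guaranteed delivery in sensor networks. In \emph{Proc. IEEE INFOCOM}, 2008.
\bibitem{ScK} A. Scheinker and M. Krsti\'c. Extremum seeking with bounded update rates. \emph{Systems \& Control Letters}, 63, 2014.
\bibitem{SK} R. Suttner and M. Krsti\'c. Nonlocal nonholonomic source seeking despite local extrema. \emph{IEEE Transactions on Automatic Control}, 69, 2024.
\bibitem{Tan} Y. Tan, D. Ne\v si\'c, I. M. Y. Mareels, and A. Astolfi. On global extremum seeking in the presence of local extrema. \emph{Automatica}, 45, 2009.
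\bibitem{Wil} A. Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.
\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krsti\'c. Perfect tracking of time-varying optimum by extremum seeking. arXiv:2402.14178, 2024.
\end{thebibliography}
\end{document}
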